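# How much variance can a random horizon force? Sharp bounds for jump-diffusion markets with constant interest rate and Sharpe ratio

Claude

*Autonomous unpublished manuscript*

Dear editor,

The mean-variance problem of Markowitz [1] was solved in continuous time by Zhou and Li [2] using linear quadratic control, and Lim [3] allowed prices to jump. Yu [4] and Lv et al. [5] treated random exit times, and Wang and Wu [6] combined these with jumps. Kharroubi et al. [7] and Hu et al. [8] let prices jump at the exit time itself. In all these works the exit time is given.

With a random horizon, even the least risky portfolio may have positive variance. In the example of [6], this minimal variance grows with the exit density. The growth must stop, because an almost immediate exit leaves almost no variance. We therefore ask how large the minimal variance can be. The density in [6] may react to the Brownian motion but not to the jumps, and we also ask whether this matters.

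Huang et al. [9] studied worst-case exit laws for the CVaR criterion by linear programming. Closer to us, Pedersen [10], Gad and Pedersen [11] and Gad and Matomäki [12] maximized the variance of a given stopped process. We borrow from them the use of the centre of the variance as a decision variable. Once the right portfolio is found, our upper bound for diffusions is their problem for a geometric Brownian motion. Here, however, an investor controls the process, as in the controller-stopper game of Karatzas and Sudderth [13], and the jump structure is not fixed.

We assume a constant interest rate $r>0$ and a constant squared Sharpe ratio $\rho$, and we take the worst case over all finite terminal dates. It is finite exactly when $\rho\ge2r$. We compute it for deterministic densities and for markets without jumps, and we give best possible bounds for densities that react to jumps. If there is a martingale measure with bounded Girsanov kernel, such densities can force a standard deviation arbitrarily close to half the initial wealth, or more, **however small $r$ is**. At $r=0$ they force none. To our knowledge, these values and bounds are new.

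**Formulation.** Let $W$ be a $d$-dimensional Brownian motion on $[0,\infty)$ with augmented filtration $\mathbb F$. Given $\mathcal F_\infty$, let $N_1,\dots,N_n$ be independent Poisson processes with intensities $\lambda_j$. Let $\mathbb G$ be the augmented filtration of $(W,N)$, and put $M=N-\int\lambda\,dt$ and $D=\operatorname{diag}(\lambda)$. As in [6], an agent holding the amounts $u(t)\in\mathbb R^m$ in the risky assets has wealth

$$dx=(rx+u'b)\,dt+u'\sigma\,dW+u'\theta\,dM,\qquad x(0)=x_0>0. \tag{1}$$

A portfolio $u$ is admissible if it is $\mathbb G$-predictable and $\mathbb E\int_0^T|u|^2dt<\infty$ for every $T$.

**Assumption 1.** (i) The processes $b,\sigma,\theta,\lambda$ are $\mathbb F$-predictable and uniformly bounded. For some $\delta>0$, we have $\lambda_j\ge\delta$ and $\Sigma:=\sigma\sigma'+\theta D\theta'\ge\delta I$.

(ii) Both $r$ and $\rho:=b'\Sigma^{-1}b$ are positive constants.

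The following no-arbitrage condition is imposed only where stated.

**Assumption 2.** There are bounded predictable processes $\vartheta$ and $\psi$, with $\psi_j>-1$, such that $b=\sigma\vartheta-\theta D\psi$.

Let $\mathbb H$ be the trivial filtration, $\mathbb F$ or $\mathbb G$. Let $\mathcal A_T(\mathbb H)$ be the set of bounded, non-negative, $\mathbb H$-predictable densities $a$ on $[0,T]$ for which $F(t)=\int_0^ta\,ds$ satisfies $F(T)\le1-\varepsilon$ for some $\varepsilon>0$. The exit time $\tau$ is the first time that $F$ reaches an independent uniform variable. Put

$$J(a;u,c)=\mathbb E\Big[\int_0^Ta(t)(x(t)-c)^2dt+(1-F(T))(x(T)-c)^2\Big].$$

The minimal variance and its normalized worst case are

$$V(T,a)=\inf_u\operatorname{Var}x(\tau\wedge T)=\inf_{u,c}J(a;u,c),\qquad R_{\mathbb H}=x_0^{-2}\sup_{T>0}\ \sup_{a\in\mathcal A_T(\mathbb H)}V(T,a).$$

Write $R_0$ for the trivial filtration. Then $R_0\le R_{\mathbb F}\le R_{\mathbb G}$, and none of them depends on $x_0$. The class $\mathcal A_T(\mathbb F)$ is that of [6]. For a feasible problem in this class, $V$ is the term $p(0)\Delta x_0^2/(p(0)h^2(0)+2\Delta)$ of the frontier in [6, Theorem 4].

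Our answers involve

$$\kappa=\frac{2r}{\rho},\qquad g(s)=\frac{s^s}{(1+s)^{1+s}}\quad(0<s\le1).$$

The function $g$ decreases strictly from $g(0+)=1$ to $g(1)=1/4$.

**Reduction to a game.** The agent knows the density when choosing a portfolio. In the worst case, this knowledge is worth nothing.

**Proposition 1.** Under Assumption 1,

$$x_0^2R_{\mathbb H}=\inf_{u,c}\ \sup_\nu\ \mathbb E(x(\nu)-c)^2, \tag{2}$$

where $\nu$ ranges over the bounded $\mathbb H$-stopping times. The infimum is attained when it is finite.

**Finiteness and deterministic densities.** Appendix A contains the proofs of Proposition 1 and the next theorem.

**Theorem 1.** Let Assumption 1 hold. If $\kappa>1$, then $R_0=R_{\mathbb F}=R_{\mathbb G}=\infty$. If $\kappa=1$, all three equal $1$. If $\kappa<1$, then

$$R_0=\kappa^2g(1-\kappa).$$

The lower bound for $\kappa<1$ comes from an exit that waits until $t_1=\rho^{-1}\ln\frac{2-\kappa}{1-\kappa}$ and then occurs at the constant rate $r$.

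**Densities driven by the Brownian motion.** Consider the portfolio

$$u^\circ(t)=-\kappa\,x(t-)\,\Sigma^{-1}(t)b(t), \tag{3}$$

which depends neither on the exit time nor on $T$.

**Theorem 2.** Let Assumption 1 hold and $\kappa<1$.

(i) We have $R_{\mathbb F}\le g\big(\frac{1-\kappa}{1+\kappa}\big)$, and $u^\circ$ guarantees this bound. If $\theta=0$, then
$$R_{\mathbb F}=R_{\mathbb G}=g\Big(\frac{1-\kappa}{1+\kappa}\Big).$$

(ii) Suppose $b=\sigma\vartheta$, where $\vartheta$ is $\mathbb F$-predictable and $|\vartheta|^2\le\rho_W$ for a constant $\rho_W$. With $\kappa_W=2r/\rho_W$, we have $R_{\mathbb F}\ge g\big(\frac{1-\kappa_W}{1+\kappa_W}\big)>\frac14$.

(iii) Suppose the coefficients are constant, and that $\sigma'e=0$ and $e'b\ne0$ for some $e\in\mathbb R^m$. If $\kappa_N:=2r\,e'\Sigma e/(e'b)^2<1$, then $R_{\mathbb F}\le\kappa_N^2g(1-\kappa_N)$. In particular, $R_{\mathbb F}=R_0$ when $\sigma=0$.

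Thus, for the exit times of [6] and a given $\kappa$, jumps never raise the worst case above its diffusion value.

**Densities that react to jumps.** For $\kappa<1$ and $0<\varphi<\pi$, put $\ell=\kappa/(1-\kappa)$ and

$$A(\varphi)=\frac{\ell}{\sin^\ell\varphi}\int_0^\varphi\sin^{\ell-1}t\,dt,\qquad \Psi(\kappa)=\min_{0<\varphi<\pi}\Big\{\frac{\kappa^2}{\sin^2\varphi}+\frac{(1-\kappa)^2A(\varphi)^2}{(1-A(\varphi)\cos\varphi)^2}\Big\}.$$

**Theorem 3.** Let Assumptions 1 and 2 hold and $\kappa<1$. Then

$$g\Big(\min\Big\{1,\frac{1-\kappa}{\kappa}\Big\}\Big)\le R_{\mathbb G}\le\Psi(\kappa)<1. \tag{4}$$

The upper bound does not need Assumption 2, and $u^\circ$ guarantees it. For each $r$ and $\rho>2r$, both bounds are best possible, even among one-asset markets with deterministic coefficients that satisfy both assumptions and $\theta>-1$. The diffusion value $g\big(\frac{1-\kappa}{1+\kappa}\big)$ lies strictly between the bounds, and both tend to $1/4$ as $\kappa\downarrow0$.

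So once the exit can react to them, jumps may either raise or lower the worst case. Appendices B and C prove Theorems 2 and 3.

**Small interest rates and examples.** At $r=0$ the bond has no variance at any exit time. The theorems show that this is unstable.

**Corollary 1.** Fix constant $b\neq0,\sigma,\theta,\lambda$ satisfying Assumption 1(i), and let $r\downarrow0$. Then $R_0\sim r^2/\rho^2$. If $b$ lies in the range of $\sigma$, then $R_{\mathbb F}\to1/4$; otherwise $R_{\mathbb F}=O(r^2)$. Under Assumption 2, $R_{\mathbb G}\to1/4$ in both cases.

The reason for the constant $1/4$ is that, with positive interest and no arbitrage, wealth with bounded second moments at stopping times cannot stay forever in a compact subinterval of $(0,\infty)$. An exit that watches the market can wait for it to leave. An exit that sees only $W$ loses this power if some portfolio earns a premium from jump risk alone.

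**Table 1** Worst-case minimal variance divided by $x_0^2$

| $\kappa$ | $R_0$ | Lower bound in (4) | No jumps | $\Psi(\kappa)$ |
|---|---|---|---|---|
| $\downarrow0$ | 0 | 1/4 | 1/4 | 1/4 |
| 1/2 | 0.096 | 1/4 | 0.472 | 0.630 |
| 2/3 | 0.210 | 0.385 | 0.582 | 3/4 |
| $\uparrow1$ | 1 | 1 | 1 | 1 |

The example of [6] has $r=0.1$, drift $0.3$ and $\sigma=\theta=0.5$. Taking $\lambda=1$ gives $b=0.7$, $\rho=0.98$ and $\rho_W=1.96$. Then $R_0\approx0.012$, whereas $0.286\le R_{\mathbb F}\le0.328$. Letting the density depend on $W$ multiplies the worst case by more than twenty.

Our upper bounds hold for every $T$, while our lower bounds concern the supremum over $T$. We do not determine the worst case for a fixed $T$. For a general market with jumps, we obtain bounds on $R_{\mathbb F}$ and $R_{\mathbb G}$ rather than formulas.

## Appendix A. Proofs of Proposition 1 and Theorem 1

We take $x_0=1$ in Appendices A and B. Note that $(u'b)^2\le\rho\,u'\Sigma u$, and that $\mathbb E\sup_{t\le T}x(t)^2<\infty$ for admissible $u$. Let $Y$ solve

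$$dY=-Y(t-)\big[r\,dt+b'\Sigma^{-1}(\sigma\,dW+\theta\,dM)\big]. \tag{A1}$$

By Itô's formula, $Yx$ is a martingale. If $Y(0)=1$, then $\mathbb EY(t)=e^{-rt}$ and $\mathbb EY(t)^2=e^{(\rho-2r)t}$. The Cauchy–Schwarz inequality gives

$$\mathbb E(x(t)-c)^2\ge e^{-\rho t}(e^{rt}-c)^2. \tag{A2}$$

Also, $(\mathbb Ex^2)'\ge-2\rho\,\mathbb Ex^2+\frac12\mathbb E\,u'\Sigma u$, so

$$\frac\delta2\,\mathbb E\int_0^T|u|^2dt\le e^{2\rho T}\,\mathbb Ex(T)^2. \tag{A3}$$

Under $u^\circ$, we have $u'b=-2rx$ and $u'\Sigma u=2r\kappa x^2$. Hence

$$\mathbb E[x(t+h)|\mathcal G_t]=e^{-rh}x(t),\qquad\mathbb E[x(t+h)^2|\mathcal G_t]=e^{-2r(1-\kappa)h}x(t)^2. \tag{A4}$$

*Proof of Proposition 1.* For $0<y<1$, let $\nu_y=\inf\{t:F(t)\ge y\}\wedge T$. Then $J(a;u,c)=\int_0^1\mathbb E(x(\nu_y)-c)^2dy$, which proves "$\le$" in (2).

For the converse, suppose $R=R_{\mathbb H}<\infty$ and fix $T$. We use the minimax argument of Fan [14]. The functional $J$ is affine in $a$, and convex and continuous in $(u,c)\in L^2\times\mathbb R$. Given $a_1,\dots,a_k\in\mathcal A_T(\mathbb H)$ and $\eta>0$, consider the convex set

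$$\{y\in\mathbb R^k:\text{ some }(u,c)\text{ has }J(a_i;u,c)\le y_i\text{ for all }i\}.$$

It meets $(-\infty,R+\eta)^k$. Otherwise, separation gives convex weights $w_i$ with $V(T,\sum w_ia_i)\ge R+\eta$, a contradiction.

The weakly closed sets $\{J(a;\cdot)\le R+\eta\}$ therefore have the finite intersection property. Those with $a=0$ are bounded, by (A2) and (A3). So some $(u_T,c_T)$ satisfies $J(a;u_T,c_T)\le R$ for all $a\in\mathcal A_T(\mathbb H)$.

For an $\mathbb H$-stopping time $\nu\le T$, take $a=(1-h)h^{-1}1_{(\nu,\nu+h]}$ on $[0,T]$ and let $h\downarrow0$. Right-continuity and dominated convergence give $\mathbb E(x(\nu)-c_T)^2\le R$.

The choice $\nu=0$ bounds $c_T$. Then (A3) bounds $u_T$ in $L^2$ on each fixed interval, uniformly for large $T$. Take a diagonal weak limit as $T\to\infty$. By weak lower semicontinuity, it satisfies $\mathbb E(x(\nu)-c)^2\le R$ for every bounded $\nu$. ∎

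*Proof of Theorem 1.* If $R_0<\infty$, let $(u,c)$ attain (2). Letting $t\to\infty$ in (A2) shows that $\kappa\le1$, and that $R_0\ge1$ if $\kappa=1$. For $\kappa=1$, (A4) makes $x^2$ a martingale under $u^\circ$, so $R_{\mathbb G}\le1$.

Now let $\kappa<1$, and put $\gamma=\kappa/2$ and $w=(1-\gamma)/\gamma$.

*Lower bound.* For the optimal $(u,c)$, let $k=(1-\gamma)c$ and $f(t)=\mathbb E(x(t)-k)^2$. Itô's formula and completion of the square give

$$f'-rf\ge-(\rho-r)f+2rk\,\mathbb E(x-k)=-(\rho-r)\big[\mathbb E(x-c)^2-\gamma^2c^2\big].$$

The function $f$ is bounded. Integrating against $e^{-rt}$ over $[t_1,\infty)$ yields $f(t_1)\le w(R_0-\gamma^2c^2)$. By (A2),

$$R_0\ge\gamma^2c^2+\frac{(e^{rt_1}-w\gamma c)^2}{we^{\rho t_1}}\ge\frac{e^{2rt_1}}{w(w+e^{\rho t_1})}=\kappa^2g(1-\kappa).$$

*Upper bound.* Take

$$c=2e^{(r-\rho)t_1},\qquad k(t)=(1-\kappa)e^{r(t\wedge t_1)},\qquad u=-(x(t-)-k(t))\Sigma^{-1}b.$$

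Then $k(t_1)=(1-\gamma)c$, and $v:=\gamma^2c^2/(1-\kappa)$ equals $\kappa^2g(1-\kappa)$. The moments $m_j=\mathbb E(x-c)^j$ satisfy

$$m_1'=(r-\rho)m_1+rc-\rho(c-k),\qquad m_2'=-(\rho-2r)m_2+2rcm_1+\rho(c-k)^2.$$

On $[0,t_1]$, the process $x-k$ has mean $\kappa e^{(r-\rho)t}$ and second moment $\kappa^2e^{(2r-\rho)t}$. This gives $m_1(t_1)=0$ and $m_2(t_1)=v$. Since $(\rho-2r)v=\rho\gamma^2c^2$, both moments are constant after $t_1$.

For $t\le t_1$, we have $c-k\ge\gamma c$, and convexity of the exponential gives

$$m_1=c\big[(1-\gamma)e^{-r(t_1-t)}+\gamma e^{(\rho-r)(t_1-t)}-1\big]\ge0.$$

So $e^{(\rho-2r)t}(m_2-v)$ is non-decreasing on $[0,t_1]$ and vanishes at $t_1$. Hence $m_2\le v$ at all times, and $R_0\le v$. ∎

## Appendix B. Proofs of Theorem 2 and the lower bound in Theorem 3

We shall also use the auxiliary equation

$$dx=(rx+z'\vartheta)\,dt+z'dW,\qquad|\vartheta|^2\le\rho_W. \tag{B1}$$

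Here $z$ and $\vartheta$ are $\mathbb F$-predictable, $z$ is square integrable on finite horizons, and the filtration is $\mathbb F$.

**Lemma 1.** Let $x$ solve (1) under Assumptions 1 and 2, or let it solve (B1). Suppose $\mathbb Ex(\nu)^2$ is bounded over all bounded stopping times. Then, for $0<l_1<l_2$, the exit time $\hat\nu$ of $x$ from $(l_1,l_2)$ is almost surely finite.

*Proof.* Let $Z=\mathcal E(-\int\vartheta'dW+\int\psi'dM)>0$. For (B1), take $\psi=0$ and read $\mathcal F_t$ for $\mathcal G_t$. The process $e^{-rt}Zx$ is a martingale.

Choose $h$ with $l_2e^{-rh}\le l_1/2$. Boundedness of the coefficients gives $\mathbb E[Z(t+h)^2|\mathcal G_t]\le CZ(t)^2$, with $C$ independent of $t$. Optional stopping at $\hat\nu\wedge(t+h)$ and the Cauchy–Schwarz inequality show that, on $\{\hat\nu>t\}$,

$$l_1<x(t)\le\frac{l_1}2+\big(C\,\mathbb E[x(\hat\nu)^21_{\{\hat\nu\le t+h\}}|\mathcal G_t]\big)^{1/2}.$$

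Thus $l_1^2\,\mathbf P(\hat\nu>t)\le4C\,\mathbb E[x(\hat\nu)^21_{\{t<\hat\nu\le t+h\}}]$. Summing over $t=0,h,2h,\dots$ gives $\sum_k\mathbf P(\hat\nu>kh)<\infty$. ∎

**Lemma 2.** Let $\beta>2$ and $s=1-2/\beta$.

(a) There is $c>0$ such that $\mathbb E(\xi-c)^2\le g(s)$ whenever $\xi\ge0$ and $\mathbb E\xi^\beta\le1$.

(b) We have $\sup_\nu\mathbb E(x(\nu)-c)^2\ge g(s)$ for every $c$ in each of two cases:

- (I) $x$ solves (B1), and $\beta=1+\rho_W/(2r)$.
- (II) $x$ solves (1) under Assumptions 1 and 2, $\frac12<\kappa<1$, and $\beta=2\kappa/(2\kappa-1)$.

*Proof.* Put $p=s/(1+s)$. For $c>0$, put $B=c/p$ and $K=B^{2-\beta}/(\beta-1)$. Let $L_x$ be the tangent at $x>0$ to the convex function $Ky^{\beta-1}$. Then $L_B(y)=y-2c$, so

$$(y-c)^2\le c^2+Ky^\beta\qquad(y\ge0),$$

with equality at $0$ and $B$.

Let $\xi_0$ equal $p^{-1/\beta}$ with probability $p$, and $0$ otherwise. Then $\mathbb E\xi_0^\beta=1$ and $\operatorname{Var}\xi_0=p^s(1-p)=g(s)$. Hence $c^2+K\ge g(s)$ for every $c>0$, with equality for $c=\mathbb E\xi_0$. This proves (a).

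For (b), we may assume that the supremum is finite. We may also assume $c>0$, since otherwise $\nu=0$ suffices. Define

$$U(y)=c^2+Ky^\beta\ \text{ on }[0,B],\qquad U(y)=(y-c)^2\ \text{ elsewhere}.$$

Then $U(1)\ge g(s)$. For $B\ge1$ this was just shown. For $B<1$ we have $(1-c)^2>(1-p)^2$, and $(1-p)^2$ is the value of $c^2+K$ at $B=1$. If $B\le1$, the choice $\nu=0$ finishes the proof, so let $B>1$.

We claim that the drift of $U(x)$ is non-negative while $x\in(0,B)$. In case (I), minimizing over $z$ bounds it below by

$$rxU'-\frac{\rho_WU'^2}{2U''}=xU'\Big(r-\frac{\rho_W}{2(\beta-1)}\Big)=0.$$

In case (II), we have $U(y)\ge c^2+yL_x(y)$ for all real $y$. On $[0,B]$ this follows from convexity. Outside, it holds because $L_B\ge L_x$ for $y>B$ and $L_B\le L_x$ for $y<0$. Equivalently,

$$U(y)\ge U(x)+U'(x)(y-x)+q(y-x)^2,\qquad q=K(\beta-1)x^{\beta-2}\le\tfrac12U''(x).$$

So the drift, including the compensated jumps, is at least

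$$(rx+u'b)U'+q\,u'\Sigma u\ge rxU'-\frac{\rho U'^2}{4q}=xU'\Big(r-\frac{\rho\beta}{4(\beta-1)}\Big)=0.$$

For small $l>0$, let $\hat\nu$ be the exit time from $(l,B-l)$. Itô's formula, localization and the quadratic growth of $U$ give $\mathbb EU(x(t\wedge\hat\nu))\ge U(1)$. The function $U(y)-(y-c)^2$ is continuous and vanishes outside $(0,B)$. Let $t\to\infty$, using Lemma 1, and then let $l\downarrow0$. We obtain $\sup_\nu\mathbb E(x(\nu)-c)^2\ge U(1)\ge g(s)$. ∎

*Proof of Theorem 2.* We begin with (ii). Since $(u'b)^2\le\rho_W\,u'\Sigma u$ for all $u$, we have $\kappa_W\le\kappa<1$.

For any admissible $u$, the process $\bar x(t)=\mathbb E[x(t)|\mathcal F_\infty]$ solves (B1), with $z$ the $\mathbb F$-predictable projection of $\sigma'u$. This is seen by testing (1) against Brownian stochastic integrals, to which the $dM$ term is orthogonal. For bounded $\mathbb F$-stopping times, Jensen's inequality gives $\mathbb E(x(\nu)-c)^2\ge\mathbb E(\bar x(\nu)-c)^2$. Now apply Lemma 2(b)(I), where $s=(1-\kappa_W)/(1+\kappa_W)$, and Proposition 1.

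(i) Under $u^\circ$,

$$x=e^{-rt}\,\mathcal E\Big(-\kappa\int b'\Sigma^{-1}\sigma\,dW\Big)\,\mathcal E\Big(-\kappa\int b'\Sigma^{-1}\theta\,dM\Big).$$

Given $\mathcal F_\infty$, the last factor has mean $1$ and second moment $\exp\int\chi\,dt$, where $\chi=\kappa^2b'\Sigma^{-1}\theta D\theta'\Sigma^{-1}b$. Replace this factor by $\mathcal E(\int\sqrt\chi\,d\widetilde W)$, with $\widetilde W$ an independent Brownian motion. This leaves $\mathbb E(x(\nu)-c)^2$ unchanged for every bounded $\mathbb F$-stopping time.

The new process is a geometric Brownian motion with drift $-r$ and variance rate $2r\kappa$. Its power $\beta=1+1/\kappa$ is a martingale, so Lemma 2(a) gives the upper bound. If $\theta=0$, no replacement is needed and the bound holds for $\mathbb G$-stopping times. Equality then follows from (ii) with $\vartheta=\sigma'\Sigma^{-1}b$.

(iii) Trade only the fund $e$, using the portfolio from the upper bound in Theorem 1. The wealth is then independent of $W$, so $\mathbb F$-stopping times achieve no more than deterministic times. If $\sigma=0$, take $e=\Sigma^{-1}b$. ∎

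*The lower bound in (4).* For $\kappa>1/2$, apply Lemma 2(b)(II), where $s=(1-\kappa)/\kappa$.

For $\kappa\le1/2$, let $(u,c)$ attain (2), assuming $R_{\mathbb G}<\infty$. Then $R_{\mathbb G}\ge(1-c)^2$. If $c>0$, apply Lemma 1 to $(l,2c-l)$ and use Fatou's lemma. This gives $R_{\mathbb G}\ge(c-l)^2$ for all small $l>0$. Hence $R_{\mathbb G}\ge1/4$ for every value of $c$.

*Sharpness of the lower bound.* For small $\eta>0$, take one asset with

$$b=2r,\qquad\sigma=\eta,\qquad\theta=1,\qquad\lambda=2r\kappa-\eta^2.$$

This market has the prescribed $\rho$ and satisfies both assumptions. Here $u^\circ=-x(t-)$, so

$$dx=x(t-)\big[(\lambda-r)\,dt-\eta\,dW-dN\big]\quad\text{and}\quad x\ge0.$$

The process $x^\beta$ is a supermartingale if $\beta(\lambda-r)+\frac12\beta(\beta-1)\eta^2\le\lambda$. This holds for small $\eta$ whenever $\beta(2\kappa-1)<2\kappa$, that is, whenever $s<\min\{1,(1-\kappa)/\kappa\}$. Lemma 2(a) then gives $R_{\mathbb G}\le g(s)$. Let $s$ increase to its limit. ∎

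## Appendix C. Proof of the upper bound in Theorem 3

We follow Burkholder's method [15] of majorizing the payoff by a special function. By scaling, we fix $c=1$ and leave $x_0$ free.

*Step 1: the special function.* As functions of $\varphi\in(0,\pi)$, define

$$X=\frac{1-A\cos\varphi}{1-\kappa},\qquad\alpha=\frac{\kappa X}{\sin\varphi},\qquad\zeta=A\sin\varphi+\alpha\cos\varphi,\qquad H=A\sin\varphi-\alpha\cos\varphi.$$

Then $X-1=\alpha\sin\varphi-A\cos\varphi$, so $(X-1)^2+\zeta^2=\alpha^2+A^2$. Differentiation gives

$$A'=\alpha,\qquad(1-\kappa)X'=H,\qquad\zeta'=X'\cot\varphi,$$

$$(H\sin^\ell\varphi)'=\sin^\ell\varphi\,\big[A\cos\varphi+\kappa X(1+\sin^{-2}\varphi)\big].$$

On $(0,\pi/2)$, comparison with $\int_0^\varphi\sin^{\ell-1}t\cos t\,dt$ gives $1<A<1/\cos\varphi$. Thus $0<X\le(1-\cos\varphi)/(1-\kappa)$. Integrating the last derivative from $0$ gives $H\ge(1-\kappa)\sin\varphi$. Hence

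$$1-\cos\varphi\le X\le\frac{1-\cos\varphi}{1-\kappa}\qquad(0<\varphi\le\pi/2). \tag{C1}$$

On $[\pi/2,\pi)$, clearly $H>0$, and $X\to\infty$ as $\varphi\to\pi$. So $X$ increases from $0$ to $\infty$.

Regard $\zeta$ as a function of $X$. It starts at $0$ and has slope $\cot\varphi$. It is therefore strictly concave, positive on an interval $(0,B)$, and zero at $B=X(\varphi_B)$. Here $\varphi_B>\pi/2$, so $B>1$. Define

$$U(y)=(y-1)^2+\zeta(y)^21_{[0,B]}(y).$$

This function is continuous, and it is differentiable away from $0$. On $(0,B]$,

$$U'(X)=2(X-1)+2\zeta\cot\varphi=\frac{2\kappa X}{\sin^2\varphi}. \tag{C2}$$

We shall need the bound $\zeta(y)^2\le4y$ on $[0,B]$. For $\varphi<\pi/2$, the inequality $H>0$ means $\zeta>2\alpha\cos\varphi$. So (C2) gives

$$\zeta\cot\varphi=1-(1-\kappa)X+\alpha\cos\varphi\cot\varphi\le1+\tfrac12\zeta\cot\varphi.$$

Thus $d(\zeta^2)/dX\le4$ for these $\varphi$. This derivative is non-positive on the rest of $(0,B]$, and the bound follows.

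By definition, $\Psi(\kappa)$ is the minimum of $((y-1)^2+\zeta(y)^2)/y^2$ over $y>0$. This ratio tends to $\infty$ at $0$, has positive derivative at $B$, and exceeds its value at $B$ for $y>B$. The minimum is therefore attained at some $x_*=X(\varphi_*)\in(0,B)$, and

$$U(x_*)=\Psi(\kappa)x_*^2,\qquad x_*U'(x_*)=2U(x_*),\qquad\Psi(\kappa)<(1-1/B)^2<1. \tag{C3}$$

*Step 2: the upper bound.* For each $x\ne0$, there is $Q(x)>0$ such that, for all real $y$,

$$U(y)\le U(x)+U'(x)(y-x)+Q(x)(y-x)^2,\qquad2\kappa x^2Q(x)\le xU'(x). \tag{C4}$$

There are three cases.

- If $x=X(\varphi)\in(0,B]$, take $Q=\sin^{-2}\varphi$. Concavity gives $0\le\zeta(y)\le\zeta(x)+(y-x)\cot\varphi$ on $[0,B]$, which yields the first inequality. The second is an equality by (C2).
- If $x>B$, take $Q=Q(B)$. We have $\zeta(y)\le|\cot\varphi_B|(x-y)$ on $[0,B]$, and $\kappa Q=1-1/B\le1-1/x$.
- If $x<0$, take $Q=1+1/|x|$. We have $\zeta(y)^2\le4y\le(y-x)^2/|x|$ on $[0,B]$, and $xU'(x)=2x^2Q$.

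By (C1) and (C2), both $xU'(x)$ and $x^2Q(x)$ are at most $C(1+x^2)$. Under $u^\circ$, (A4) and (C4) therefore give, for $h\le1$,

$$\mathbb E[U(x(t+h))|\mathcal G_t]\le U(x(t))+C'h^2(1+x(t)^2).$$

This also holds where $x(t)=0$, since $0$ is absorbing. Summing over partitions with mesh tending to zero shows that $U(x)$ is a supermartingale. Starting from $x_0=x_*$, we get $\mathbb E(x(\nu)-1)^2\le U(x_*)$ for every bounded $\nu$. By (C3), $R_{\mathbb G}\le\Psi(\kappa)$.

*Step 3: sharpness.* Let $\varphi(t)$ solve

$$\dot\varphi=-r(1-\kappa)X/\zeta,\qquad\varphi(0)=\varphi_*.$$

By (C1), $|\dot\varphi|\le r\tan(\varphi/2)$ for $\varphi\le\pi/2$. So the solution exists for all $t$ and decreases to $0$. Along it, put

$$y=\frac{\alpha}{\sin\varphi}=\tfrac12U'(X),\qquad\omega=\frac{\sqrt\rho\,\alpha\cos\varphi}{\zeta},\qquad S(t)=\exp\Big(-\int_0^t\omega^2\Big).$$

By (C1), $y$ and $\omega$ are bounded, and $\omega$ stays away from zero for large $t$. Thus $S(t)\to0$.

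We have $\dot X=-rXH/\zeta$, $\dot y=(\sqrt\rho\,\omega-r)y$ and $y(\omega-\sqrt\rho)=-\sqrt\rho\,\alpha A/\zeta$. We also have $U=\alpha^2+A^2$, $yX=\alpha^2/\kappa$ and $X\cos\varphi-\zeta\sin\varphi=\cos\varphi-A$. Substitution gives

$$\frac{d}{dt}(SU)=-\frac{\rho S\alpha^2A^2}{\zeta^2}=-Sy^2(\omega-\sqrt\rho)^2,$$

$$\frac{d}{dt}\big(S(yX-U)\big)=\frac{\rho S\alpha^2A\cos\varphi}{\zeta^2}=-Sy\,\omega(\omega-\sqrt\rho).$$

Since $y(0)x_*=U(x_*)$ by (C3), integration yields

$$\int_0^\infty Sy^2(\omega-\sqrt\rho)^2dt=U(x_*),\qquad\int_0^\infty Sy\,\omega(\omega-\sqrt\rho)\,dt=0. \tag{C5}$$

For $0<\eta<1$, let $\omega_\eta=\omega$ where $|\omega|\ge\eta$, and $\omega_\eta=\eta$ elsewhere. Take one asset with

$$b=\sqrt\rho,\qquad\sigma=\eta,\qquad\theta=1/\omega_\eta,\qquad\lambda=(1-\eta^2)\omega_\eta^2.$$

Then $\Sigma=1$, and both assumptions hold. Multiplying $b,\sigma,\theta$ by $\eta/2$ ensures $\theta>-1$ without changing the attainable wealth processes.

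Let $Y$ solve (A1) with $Y(0)=y(0)$, and let $\nu_1$ be the first jump time. For $j=1,2$,

$$\mathbb E[Y(t)^j;\nu_1>t]=y(0)^j\exp\int_0^t\big(-jr+j\sqrt\rho\,\theta\lambda+(j-1)\rho\eta^2-\lambda\big).$$

As $\eta\downarrow0$, this tends to $S(t)y(t)^j$, uniformly on compact intervals. A jump multiplies $Y$ by $1-\sqrt\rho\,\theta$, and

$$\lambda(1-\sqrt\rho\,\theta)^j\to\omega^{2-j}(\omega-\sqrt\rho)^j$$

uniformly. Put $\nu=\nu_1\wedge T$. Then

$$\lim_{\eta\downarrow0}\mathbb EY(\nu)^j=\int_0^TSy^j\omega^{2-j}(\omega-\sqrt\rho)^jdt+S(T)y(T)^j.$$

By (C5), as $T\to\infty$ the right side tends to $0$ for $j=1$ and to $U(x_*)$ for $j=2$.

Now take $x_0=x_*$, and let $(u,c)$ attain (2) in this market. Since $R_{\mathbb G}<1$, we have $|c|\le2x_*$. Use $(x-c)^2\ge2Y(x-c)-Y^2$ and $\mathbb E[Y(\nu)x(\nu)]=y(0)x_*=U(x_*)$ to obtain

$$x_*^2R_{\mathbb G}\ge2U(x_*)-4x_*|\mathbb EY(\nu)|-\mathbb EY(\nu)^2.$$

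Letting $\eta\downarrow0$ and then $T\to\infty$ shows that $R_{\mathbb G}\to\Psi(\kappa)$ along these markets.

*Step 4: the remaining assertions.* The lower bound in (4) is below the diffusion value because $g$ is strictly decreasing.

By (C2), $U(y)\ge1+\kappa y^2$ on $[0,B]$. With $c=1/x_*$, this gives

$$\Psi(\kappa)\ge\max\{c^2+\kappa,(1-c)^2\}\ge\frac{(1+\kappa)^2}4.$$

For $p=(1-\kappa)/2$, the diffusion value is $(1-p)p^{p/(1-p)}$. It is smaller than $(1-p)^2=(1+\kappa)^2/4$, because $(1-p)\ln(1-p)-p\ln p$ is strictly concave on $(0,1/2)$ and vanishes at both ends.

Finally, $A(\varphi)\to1$ for fixed $\varphi$ as $\kappa\downarrow0$. Hence $\limsup_{\kappa\downarrow0}\Psi(\kappa)\le(1-\cos\varphi)^{-2}$, and letting $\varphi\uparrow\pi$ gives $\Psi(\kappa)\to1/4$. ∎
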